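# Cutting planes with small coefficients for 0-1 knapsack polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** A point outside a 0-1 knapsack polytope can be cut off in pseudo-polynomial time, but the inequality obtained may need huge integer coefficients. We study the problem of finding a violated valid inequality whose largest integer coefficient is as small as possible. With $n$ variables and any fixed $\varepsilon>0$, this minimum is NP-hard to approximate within $n^{1-\varepsilon}$, even when all data are polynomially bounded. The exponent is best possible unless NP = coNP. Moreover, some polynomial factor can be achieved in pseudo-polynomial time if and only if shortest lattice vectors can be approximated within some polynomial factor in polynomial time. This lattice hardness already holds for one explicit family of knapsack constraints, at points that violate a lifted cover inequality.

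**Keywords** Integer programming · Knapsack problems · Cutting planes · Lattices

**Mathematics Subject Classification** 90C10 · 90C57 · 90C60 · 11H06

## 1 Introduction

Let $a_1,\dots,a_n$ and $b$ be positive integers, with $a_j\le b$ for all $j$. The associated *0-1 knapsack polytope* is

$$KP(a,b)=\operatorname{conv}\{x\in\{0,1\}^n: a^Tx\le b\}.$$

Given a rational point $x^*\in[0,1]^n$, a *cut* is an inequality $\alpha^Tx\le\beta$ with non-negative integer data that is valid for $KP(a,b)$ and violated by $x^*$. Negative coefficients are never needed, since they can be raised to zero. We call $\beta$ the *height* of the cut. As the unit vectors are feasible, it is the largest number in the inequality. We write $h(x^*)$ for the least height of a cut, with $h(x^*)=\infty$ when $x^*\in KP(a,b)$.

Kaparis and Letchford [17] examine two ways of obtaining cuts. One is to search a special class, such as the *lifted cover inequalities* (LCIs). These behave well numerically, but are found by heuristics. The other is to solve a linear program (LP) over all valid inequalities and scale the solution to integers. This detects every point outside the polytope, but makes no attempt to keep the height small.

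One would like an algorithm with both virtues: it should always find a cut, and find a small one whenever a small one exists. This paper determines how hard that task is. It is organised as follows:

- Sect. 2 reviews earlier work and the facts that we need about lattices.
- Sect. 3 shows that small cuts can encode solutions of linear equations with small denominators.
- Sect. 4 shows that approximating $h(x^*)$ within $n^{1-\varepsilon}$ is strongly NP-hard (Theorem 1). A factor $n(\log n)^{O(1)}$ is not NP-hard unless NP = coNP (Theorem 2).
- Sect. 5 gives a separation algorithm based on lattice reduction (Theorem 3). It then shows that achieving a polynomial factor in pseudo-polynomial time is *equivalent* to approximating shortest lattice vectors within a polynomial factor in polynomial time (Theorem 4).
- Sect. 6 contains concluding remarks.

NP-hardness always refers to polynomial-time many-one reductions, and all algorithms are deterministic. We write $z(S)=\sum_{j\in S}z_j$, and take $0^0=1$.

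## 2 Literature review

### 2.1 Special classes of inequalities

A *cover* is a set $C$ with $a(C)>b$. A *simple LCI* [4, 27] starts from $x(C)\le|C|-1$, for a minimal cover $C$. The other variables are then introduced one at a time, each with the largest coefficient that keeps the inequality valid. The result is integral and has height less than $n$.

Separation is NP-hard for cover inequalities [18], for LCIs [13], and for extended cover and weight inequalities [9]. Pseudo-polynomial exact algorithms for cover, extended cover and weight inequalities appear in [17]. Hojny and Roy [15] separate LCIs in polynomial time when the number of distinct weights is fixed.

Bienstock and Zuckerberg [6] consider all valid inequalities with coefficients bounded by a constant, for knapsack constraints in covering form. They separate these in polynomial time, up to an additive tolerance. We know of no earlier study of the approximability of $h(x^*)$.

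### 2.2 Exact separation and scaling

Boccia's method [7], improved in [17], maximises $\alpha^Tx^*$ over the valid inequalities $\alpha^Tx\le1$ with $\alpha\ge0$. By dynamic programming and the ellipsoid method [12], this LP can be solved in time polynomial in $b$ and the input length. To make the solution integral, Boccia solves an integer program, whereas Kaparis and Letchford propose a heuristic.

Plain rounding is a third option. Suppose that the LP has optimal value $1+\delta(x^*)>1$, and let $k=\lceil n/\delta(x^*)\rceil$. Then $\lfloor k\alpha\rfloor^Tx^*>k(1+\delta(x^*))-n\ge k$, so that

$$h(x^*)\le\lceil n/\delta(x^*)\rceil. \tag{1}$$

### 2.3 Lattices

In the *shortest vector problem* (SVP), a lattice of rank $k$ is given by a rational Gram matrix. A *$\gamma(k)$-approximation* is a non-zero lattice vector at most $\gamma(k)$ times as long as a shortest one. We take $\gamma$ to be non-decreasing.

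Polynomial time suffices for $\gamma=2^{\varepsilon k}$, for any fixed $\varepsilon>0$ [20, 25]. No polynomial-time algorithm with a polynomial factor is known, and lattice-based cryptography presumes that none exists [2]. Del Pia [8] recently gave lattice-based hardness results for another problem about cutting planes, namely 0-1 programming over polytopes of Chvátal rank one.

Let $\Lambda^*$ denote the dual of a lattice $\Lambda$ of rank $k$. The *width* of a compact set along $w$ is the difference between the largest and smallest values of $w^Ty$ on the set. We use four known facts.

- **(L1)** By Minkowski's theorem, the lengths of shortest non-zero vectors of $\Lambda$ and $\Lambda^*$ have product at most $k$.
- **(L2)** Given a basis with Gram–Schmidt vectors $b_i^*$, and a point in its span, one can find in polynomial time a lattice point within distance $\frac12(\sum_i\|b_i^*\|^2)^{1/2}$ of that point [3].
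- **(L3)** A convex body in the span of $\Lambda$ that contains no lattice point has width at most $F(k)$ along some non-zero $w\in\Lambda^*$, where $F(k)=O(k\log^c(2k))$ for an absolute constant $c$ [24]. We fix such an $F$ that is integral, non-decreasing and easy to compute.
- **(L4)** If $w\in\Lambda^*$ is primitive, then $\det(\Lambda\cap w^\perp)=\|w\|\det\Lambda$. An LLL-reduced basis of $\Lambda\subseteq\mathbb Z^d$ has encoding length polynomial in $d$ and $\log\det\Lambda$ [20].

For the *closest* vector problem, Dinur et al. [10] proved NP-hardness within $k^{c/\log\log k}$ for some $c>0$. A polynomial factor was obtained by OpenAI [22], using tables of polynomial values whose power sums must have low degree. That idea is the starting point of Subsect. 4.1, although no result of [22] is used.

## 3 From linear equations to knapsack cuts

In this section, we develop the reduction behind all of our hardness results.

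**Definition 1** A *0-1 system* is a set of equations $Ay=c$ with integer data. For an integer $t\ge1$, a *$t$-solution* is an integer vector $y$ with entries in $[0,t]$ and $Ay=tc$. The *size* of the system is the number of variables plus the number of binary digits in the non-zero entries of $A$ and $c$.

Thus, a 1-solution is a binary solution, and a $t$-solution represents a fractional solution with denominator $t$.

### 3.1 Reduction to set partitioning

A *partitioning system* is a 0-1 system of distinct equations $y(S)=1$, with $1\le|S|\le8$, in which every variable appears.

**Lemma 1** *Given a 0-1 system of size $N$, one can construct in polynomial time a partitioning system with $O(N)$ variables and equations, such that:*

*(a) every 1-solution of the old system extends to a 1-solution of the new one;*

*(b) every $t$-solution of the new system restricts to a $t$-solution of the old one.*

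*Proof* Give each variable $y$ a complement, through $y+\bar y=1$. Create the constants one and zero through $o=1$ and $o+\bar o=1$. Two variables can be made equal by giving them a common complement.

A *full adder* has input wires $y_1,y_2,y_3$ and output wires $y_4,y_5$, with $y_1+y_2+y_3=y_4+2y_5$. To model it, introduce one variable for each of its eight binary states, and require these to sum to one. For each wire $y_i$, require that $y_i$ and the four state variables in which that wire is zero also sum to one. In any $t$-solution, $y_i$ then equals the sum of the other four state variables. The adder equation follows.

Now write each original equation with a sum of terms $2^ky$ on both sides, using $o$ for constants. Treat each side as follows, for $k=0,1,\dots$ in turn. While two or more terms have coefficient $2^k$, feed three of them to an adder, padding with $\bar o$ if necessary, and replace them by $2^ky_4+2^{k+1}y_5$. An unpadded adder reduces the number of terms, and at most one padded adder is used for each $k$. Hence $O(N)$ adders suffice overall.

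Finally, equate the variables that multiply $2^k$ on the two sides, using $\bar o$ for a missing term, and delete repeated equations. Part (a) follows from the uniqueness of binary expansions. Part (b) holds because each adder preserves the value of its side. □

### 3.2 The knapsack constraint and the point

Take a partitioning system with variable set $V=\{1,\dots,\nu\}$. Let $W=8\nu^8+1$, and create for each $v\in V$ an item with *label*

$$\ell_v=W^8+\sum_{k=1}^8v^kW^{k-1}.$$

If $|S|\le8$, the base-$W$ digits of $\ell(S)$ give $|S|$ and the first eight power sums of $S$, and these determine $S$. Larger sets have label sum at least $9W^8>\ell(S)$. So no other subset of $V$ has the same label sum as $S$.

Choose an integer $H\ge2\ell(V)$. For each equation $y(S)=1$, create an item $e_S$ with label $H+1-\ell(S)$. This label exceeds both $\ell(V)$ and $(H+1)/2$. Thus, all labels are distinct and lie in $\{1,\dots,H\}$. Moreover, *the sets with label sum $H+1$ are exactly the sets $S\cup\{e_S\}$.*

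We also need *filler* items, each with a *size*, and some *standard sets* of fillers of total size $H$. There are two versions:

- **Unit fillers.** Take $H=2\ell(V)$ and $H+1$ fillers of size one. The standard sets omit one filler each.
- **Binary fillers.** Take $H=2^k$ as small as possible, and three fillers of each size $1,2,\dots,2^{k-1}$. A standard set consists of any two fillers of one size and the first filler of every larger size.

In both versions, each integer in $[0,H]$ is the total size of some fillers.

Also, suppose that an integral inequality $\alpha^Tx\le\beta$ is tight on all standard sets. Comparing these sets shows that fillers of equal size have equal coefficients, and that doubling the size doubles the coefficient. So there is an integer $t$ such that each filler coefficient is $t$ times its size, and $\beta=tH$.

Give an item with label $\ell$ the weight $H\ell$, and a filler of size $g$ the weight $(H+1)g$. Set $b=H(H+1)$. A set with total size $g$ and total label $\ell$ has weight $H(g+\ell)+g$. It is therefore feasible if and only if

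$$g+\ell\le H,\qquad\text{or}\qquad g=0\ \text{ and }\ \ell=H+1. \tag{2}$$

With unit fillers, we add a *spare* item for each unused label in $\{1,\dots,H\}$. The constraint then has $n=2H+1$ variables, and depends on $H$ alone:

$$H\sum_{j=1}^H j\,x_j+(H+1)\sum_{j=H+1}^{2H+1}x_j\le H(H+1). \tag{3}$$

To define the point, list the following feasible sets:

1. the standard sets;
2. the set $S\cup\{e_S\}$, for each equation;
3. the item $e_S$ together with fillers of total size $H-\ell_{e_S}$, for each equation.

Let $m$ be the length of the list, and $\bar x$ the average of the incidence vectors. For an integer $T\ge2$, put

$$\delta=\frac1{mTH},\qquad x^*=(1+\delta)\bar x .$$

No item lies in all listed sets, and $\delta\le1/m$, so $x^*\in[0,1]^n$. A set of the third kind leaves more than $(H+1)/2$ units of capacity unused. Since $\delta b\le(H+1)/(2m)$, we also have $a^Tx^*\le b$.

**Proposition 1** *(a) If the partitioning system has a 1-solution, there is a cut of height $H$ whose left-hand side equals $(1+\delta)H$ at $x^*$. With unit fillers, it can be taken to be a simple LCI.*

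*(b) From any cut of height $\beta\le TH$, one can read off a $t$-solution with $t=\beta/H$.*

*Proof* (a) Let $z$ be a 1-solution, and put $z_{e_S}=0$ for each equation. Give each filler a coefficient equal to its size, each spare item the coefficient zero, and each other item $j$ the coefficient $\ell_j-z_j$. Take $H$ as the right-hand side. By (2) and the equations $z(S)=1$, this inequality is valid, and tight on every listed set. Its left-hand side at $x^*$ is therefore $(1+\delta)H$.

The unit fillers form a minimal cover. Lift first the items with $z_j=0$, then those with $z_j=1$, and finally the spare items. We claim that each non-spare item $j$ receives the coefficient $\ell_j-z_j$. By induction and the validity just proved, it receives at least this much. It receives at most $\ell_j$, because it fits together with $H-\ell_j$ fillers. If $z_j=1$, choose an equation with $j\in S$. The other items of $S\cup\{e_S\}$ have already received their labels as coefficients, so $j$ receives at most $\ell_j-1$. This proves the claim. The spare items do not matter, since $x^*$ vanishes on them.

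(b) The slacks of the cut on the listed sets are non-negative integers. Since $\alpha^Tx^*>\beta$, their sum satisfies

$$m(\beta-\alpha^T\bar x)<\frac{m\beta\delta}{1+\delta}<1 .$$

So every listed set is tight. The standard sets give $\beta=tH$ for an integer $t$, and $t\ge1$ because no cut has height zero.

For each labelled item, put $z_j=t\ell_j-\alpha_j$. This is the slack of the feasible set made of $j$ and fillers of total size $H-\ell_j$. Hence $z_j\ge0$, and $z_{e_S}=0$. Tightness on $S\cup\{e_S\}$ now reads $t(H+1)-z(S)=tH$, that is, $z(S)=t$. Every variable appears in an equation, so $z_v\le t$ for all $v$. □

## 4 On the threshold for NP-hardness

In this section, we construct 0-1 systems with a nearly linear gap in the denominator, and transfer the gap to cuts. We then show that its exponent cannot be improved unless NP = coNP.

### 4.1 A gap for 0-1 systems

We reduce from *positive 1-in-3 satisfiability*, which is NP-complete [11]. An instance is a collection of triples from $\{1,\dots,r\}$. It is *satisfiable* if some $\sigma\in\{0,1\}^r$ has exactly one 1 in each triple.

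The plan is to encode $\sigma$ as an element of a finite field, and to record the powers of that element. Sparse tables will force any purported sequence of powers to satisfy a short linear recurrence, from which $\sigma$ can be recovered. Besides the power-sum idea of [22], we borrow three devices:

- the encoding of Parvaresh and Vardy [23], which keeps the tables small;
- the counting of multiple zeros of a determinant, as in [14];
- the conjugacy relation satisfied by the syndromes of BCH codes [5].

Fix an integer $s\ge5$. By adding unused variables, we can assume that $r$ is large in terms of $s$. Put

$$q=r^s,\qquad T=q^{s-2},\qquad J=2(r+1)T,$$

and let $p$ be a prime with

$$4sqr<p\le2^{s+2}sqr. \tag{4}$$

For large $r$, we have $pJ\le q^s$.

Compute an irreducible $E\in\mathbb F_p[X]$ of degree $r$, in time polynomial in $p$ and $r$ [26]. Let $\xi_1,\dots,\xi_r$ be a basis over $\mathbb F_p$ of the field $\mathbb K=\mathbb F_p[X]/(E)$. For $e\in\{0,\dots,2q-2\}^s$, write $\langle e\rangle=\sum_ie_iq^{i-1}$ and $y^e=\prod_iy_i^{e_i}$.

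For each pair $(v,w)\in\{0,\dots,r\}^2$, we introduce the following unknowns:

- an element $\mu^{vw}_j\in\mathbb K$, for $0\le j\le2(q^s-1)$;
- a polynomial $P^{vw}_e\in\mathbb F_p[X]$ of degree at most $2sqr$, for each $e$;
- a *table* with entries $\tau^{vw}(u,y)\in\mathbb F_p$, for $u\in\mathbb F_p$ and $y\in\mathbb F_p^s$.

For all $v,w,e$ and $u$, we require

$$P^{vw}_e\bmod E=\mu^{vw}_{\langle e\rangle},\qquad P^{vw}_e(u)=\sum_y\tau^{vw}(u,y)\,y^e. \tag{5}$$

For $0\le j<J$, all $v,w$ and each given triple $U$, we require

$$\mu^{vw}_{pj}=(\mu^{vw}_j)^p, \tag{6}$$

$$\mu^{0w}_{j+1}=\sum_{i=1}^r\xi_i\,\mu^{iw}_j, \tag{7}$$

$$\mu^{vv}_j=\mu^{v0}_j=\mu^{0v}_j,\qquad\sum_{i\in U}\mu^{i0}_j=\mu^{00}_j. \tag{8}$$

Taking $p$th powers is an $\mathbb F_p$-linear map on $\mathbb K$. So (5)–(8) are homogeneous linear equations over $\mathbb F_p$.

**Lemma 2** *(a) If the instance is satisfiable, then (5)–(8) have a solution with $\mu^{00}_0=1$ in which every table is binary, with at most one 1 for each $u$.*

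*(b) If (5)–(8) have a solution with $\mu^{00}_0\ne0$ in which every table has at most $pT$ non-zero entries, then the instance is satisfiable.*

*Proof* (a) Let $\sigma$ be a satisfying assignment. Put $\sigma_0=1$ and $\varphi=\sum_{i=1}^r\sigma_i\xi_i$. For $i=1,\dots,s$, let $f_i$ be the polynomial of degree less than $r$ that represents $\varphi^{q^{i-1}}$. Set

$$\mu^{vw}_j=\sigma_v\sigma_w\varphi^j,\qquad P^{vw}_e=\sigma_v\sigma_w\prod_if_i^{e_i}.$$

Let $\tau^{vw}(u,y)$ be $\sigma_v\sigma_w$ when $y=(f_1(u),\dots,f_s(u))$, and zero otherwise. Substitution verifies (5)–(8).

(b) There are four steps.

*Step 1: a rank bound.* Fix a pair $(v,w)$ and omit the superscripts. Consider the matrix $(P_{e+e'})$, indexed by $e,e'\in\{0,\dots,q-1\}^s$. Let $R$ be its rank over $\mathbb F_p(X)$, and choose a non-singular $R\times R$ submatrix. By (4), the determinant of this submatrix has degree at most $Rp/2$.

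Let $t_u$ be the number of $y$ with $\tau(u,y)\ne0$. By (5), the matrix evaluated at $X=u$ is a sum of $t_u$ matrices of rank one. If $t_u<R$, row operations over $\mathbb F_p$ therefore make $R-t_u$ rows of the submatrix vanish at $u$. So $(X-u)^{R-t_u}$ divides its determinant. Summing over $u$ gives

$$pR-pT\le\sum_u(R-t_u)\le Rp/2,$$

and hence $R\le2T$. Reduction modulo $E$ cannot increase the rank. By (5), it yields the Hankel matrix $(\mu_{j+j'})_{0\le j,j'<q^s}$, which thus has rank at most $2T$.

*Step 2: infinite sequences.* Say that a sequence has *order at most $k$* if its $j$th term is $f^TG^jg$ for all $j\ge0$, where $G\in\mathbb K^{k\times k}$ and $f,g\in\mathbb K^k$. Such bounds add under linear combinations. They are preserved by shifting the index, by taking every $p$th term, and by raising every term to the $p$th power. By the Cayley–Hamilton theorem, a sequence of order at most $k$ vanishes if its first $k$ terms do.

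The first $2T+1$ columns of the Hankel matrix are dependent. This gives a linear recurrence, so $\mu_0,\dots,\mu_{q^s-1}$ are the initial terms of an infinite sequence of order at most $2T$. From now on, $\mu^{vw}$ denotes that sequence.

In each identity in (6)–(8), the difference of the two sides is a sequence of order at most $2(r+1)T=J$. Its first $J$ terms involve only indices below $q^s$, and so they vanish. Hence (6)–(8) hold for all $j\ge0$.

*Step 3: geometric sequences.* Write $\mu^{vw}_j=f^TG^jg$, with $G$ of dimension $2T$. Let $Z\ge2T$ be a power of $|\mathbb K|=p^r$. Iterating (6) gives $\mu^{vw}_{Zj}=(\mu^{vw}_j)^Z=\mu^{vw}_j$.

In characteristic $p$, the $Z$th power of a Jordan block of dimension at most $Z$ is a scalar matrix. So $G^Z$ is diagonalisable over the algebraic closure of $\mathbb K$. It follows that

$$\mu^{vw}_j=\sum_\lambda\kappa^{vw}(\lambda)\,\lambda^j\qquad(j\ge0),$$

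where the sum is finite and $\lambda$ ranges over the algebraic closure.

The sequences $(\lambda^j)_{j\ge0}$ are linearly independent, and $\lambda\mapsto\lambda^p$ is injective. Comparing coefficients in (6) gives $\kappa^{vw}(\lambda)=\kappa^{vw}(\lambda)^p$. Thus, every $\kappa^{vw}(\lambda)$ lies in $\mathbb F_p$.

*Step 4: the assignment.* Since $\mu^{00}_0\ne0$, we can fix $\lambda$ with $\kappa^{00}(\lambda)\ne0$. We omit the argument $\lambda$, and put $\sigma_i=\kappa^{i0}/\kappa^{00}\in\mathbb F_p$. Comparing coefficients in (7) gives

$$\lambda\,\kappa^{0w}=\sum_{i=1}^r\xi_i\,\kappa^{iw}.$$

The case $w=0$ shows that $\lambda=\sum_i\sigma_i\xi_i$. Substituting this back, and using the independence of the $\xi_i$ over $\mathbb F_p$, we obtain $\kappa^{iw}=\sigma_i\kappa^{0w}$ for all $i\ge1$ and all $w$.

Now (8) gives $\sigma_i^2=\sigma_i$ for all $i$, and $\sigma(U)=1$ in $\mathbb F_p$ for each triple. As $p>3$, this is a satisfying assignment. □

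**Proposition 2** *Fix $\varepsilon>0$. Given an instance of positive 1-in-3 satisfiability, one can construct in polynomial time a 0-1 system of size $N$ and an integer $T\ge N^{1-\varepsilon}$, no larger than the number of variables, with the following properties. If the instance is satisfiable, the system has a 1-solution. Otherwise, it has no $t$-solution with $t\le T$.*

*Proof* By Bertrand's postulate, there are $s$ distinct primes satisfying (4). For each of them, take equations (5)–(8) together with $\mu_0^{00}=1$, using separate unknowns for different primes.

The sums over $y$ in (5) are too long to be written separately. We evaluate them one coordinate at a time, introducing an unknown for each partial sum

$$\sum_{y_1,\dots,y_i}\tau^{vw}(u,y)\,y_1^{e_1}\cdots y_i^{e_i}.$$

Each is a combination of $p$ partial sums from the previous stage. Since $2q\le p$, there are at most $sp^{s+1}$ of them per pair. Written over $\mathbb F_p$, equations (5) then have $O(r^2p^{s+2})$ terms in total. Equations (6)–(8) have $O(r^6J)$ terms, which is fewer.

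Next we pass to a 0-1 system. Each table entry becomes one binary variable. We impose $\sum_y\tau^{vw}(u,y)\le1$ for all $v,w,u$, using binary slack variables. Every other unknown in $\mathbb F_p$ is written in binary. Each congruence is written with coefficients in $\{0,\dots,p-1\}$. It becomes an equation when we subtract from its left-hand side $p$ times a new non-negative integer, also written in binary.

Since $p=O(qr)$ and $r^s=q$, the size is

$$N=O(r^2p^{s+2}\log^2p)=O(q^{s+3}r^4\log^2p),$$

which is at most $q^{s+4}$ for large $r$. Thus $T\ge N^{(s-2)/(s+4)}\ge N^{1-\varepsilon}$ for a suitable $s$. A single table already has more than $T$ variables.

A satisfiable instance has a 1-solution, by Lemma 2(a). Conversely, take a $t$-solution with $t\le T$. The product of the $s$ primes exceeds $T$, so one of them, say $p$, does not divide $t$. Reducing modulo $p$ gives a solution of (5)–(8) with $\mu^{00}_0=t\ne0$. Each table has at most $t$ non-zero entries for each $u$. So Lemma 2(b) applies. □

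We remark that Lemma 2 also bears on the closest vector problem. For one prime, the integer tables that extend to a solution with $\mu^{00}_0=1$, if any exist, form a coset of a lattice of rank $k=(r+1)^2p^{s+1}$. The least squared norm in this coset is at most $(r+1)^2p$ if the instance is satisfiable, and exceeds $pT$ otherwise. This gives NP-hardness within $k^{1/2-\varepsilon}$, which matches the exponent in the barrier of [1]. We claim no priority for this by-product, and do not use it below.

### 4.2 Hardness for factors below $n$

**Theorem 1** *Fix $\varepsilon>0$. Given $a$, $b$, $x^*$ and an integer $K$, it is NP-hard to distinguish $h(x^*)\le K$ from $h(x^*)>n^{1-\varepsilon}K$. This holds even when $a^Tx^*\le b$, and $b$, $K$ and a common denominator of $x^*$ are bounded by a polynomial in $n$.*

*Proof* Apply Proposition 2 with $\varepsilon/2$, then Lemma 1, and then the construction of Subsect. 3.2 with binary fillers. Set $K=H$.

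There are $O(N)$ labelled items and $O(\log N)$ fillers. Hence $n=O(N)$, and $T\ge n^{1-\varepsilon}$ for large instances. Since $T\le n$ and $H=O(n^{65})$, all numbers are polynomially bounded. By Proposition 1, we have $h(x^*)\le H$ if the instance is satisfiable, and $h(x^*)>TH$ otherwise. □

Unit fillers give a statement about classes of inequalities.

**Corollary 1** *There is a constant $c>0$ with the following property. Consider any class of valid inequalities with non-negative integer data that contains the simple LCIs, and whose members have height at most $n^{1+c}$. Its separation problem is strongly NP-hard, even for the constraints (3).*

*Proof* Repeat the previous proof with unit fillers and $T\ge N^{1/2}$. Now $n=2H+1=O(N^{65})$, so $TH\ge n^{1+c}$ for a suitable $c>0$ and large instances. In the satisfiable case a simple LCI is violated. Otherwise, no member of the class is. □

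In particular, the pseudo-polynomial exact algorithms of [17] have no analogue for simple LCIs, unless P = NP.

### 4.3 Short certificates for factors above $n$

The set of cuts is closed under multiplication by positive integers. We will see that this removes the need for branching in the method of Lenstra [21]. Short dual vectors are used to reduce dimension in a similar way by Jiang [16].

Let $d=n+1$, let $D$ be a common denominator of $x^*$, and let $K\ge1$ and $M\ge2$ be integers. Define $Q$ to be the polytope of all $\pi=(\alpha,\beta)\in\mathbb R^d$ that satisfy

$$\alpha\ge0,\qquad\beta\le MK,\qquad D(\alpha^Tx^*-\beta)\ge1, \tag{9}$$

$$\alpha^Tx\le\beta\qquad\text{for all }x\in\{0,1\}^n\text{ with }a^Tx\le b. \tag{10}$$

Its integer points are exactly the cuts of height at most $MK$.

Put $\rho=1/(2dD)$. For a rational subspace $L$, let $Q_L$ be the set of points of $L$ within distance $\rho$ of $Q\cap L$. The constraints (9) and (10) have integer data, and a point of $Q_L$ violates each by at most $1/2$. So $Q_L$ has the same integer points as $Q\cap L$.

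**Lemma 3** *Let $\Lambda=L\cap\mathbb Z^d$, suppose that $Q\cap L\ne\emptyset$, and let $w\in\Lambda^*$ be primitive.*

*(a) If $Q\cap L$ has width less than $M-1$ along $w$, then every cut in $\Lambda$ of height at most $K$ is orthogonal to $w$.*

*(b) If $Q_L$ has width less than $M-1$ along $w$, then $\det(\Lambda\cap w^\perp)\le dDM\det\Lambda$.*

*Proof* If $\pi$ is such a cut, both $\pi$ and $M\pi$ lie in $Q\cap L$. Hence $|w^T\pi|<1$, and this integer must be zero. For (b), note that $Q_L$ contains a ball of radius $\rho$ in $L$. So $2\rho\|w\|<M$, and (L4) applies. □

**Theorem 2** *Let $M=F(n+1)+2$, which is $n(\log n)^{O(1)}$. There is a polynomial-time verifier that accepts some certificate of polynomial length when $h(x^*)>MK$, and accepts none when $h(x^*)\le K$. Hence, distinguishing $h(x^*)\le K$ from $h(x^*)>MK$ is not NP-hard unless NP = coNP.*

*Proof* Suppose that $h(x^*)>MK$, and start with $L=\mathbb R^d$. While $Q\cap L$ is non-empty, $Q_L$ is a convex body in $L$ without lattice points. By (L3), it has width less than $M-1$ along some primitive dual vector $w$. Replace $L$ by $L\cap w^\perp$. Since $0\notin Q$, this process stops within $d$ steps.

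The certificate gives a reduced basis of each lattice, and the values of each $w$ on that basis. By Lemma 3(b) and (L4), these have polynomial length. For each step, it also gives at most $2d$ constraints (10) which, together with (9), imply the width bound on $Q\cap L$. Finally, it gives at most $d+1$ constraints (10) which, together with (9), have no solution in the last subspace. Such constraints exist by LP duality.

The verifier checks these claims by integer linear algebra and linear programming. If they hold, Lemma 3(a) places every cut of height at most $K$ in the last set $Q\cap L$, which is empty. □

## 5 On polynomial factors

Theorem 2 leaves open the possibility of an efficient algorithm with a factor such as $n^{10}$. In this section, we show that this is a question about lattices.

### 5.1 A separation algorithm based on lattice reduction

Suppose that we have a $\gamma$-approximation routine for SVP. The next lemma follows the argument of Lagarias et al. [19].

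**Lemma 4** *Let $\{y:\|y-y^0\|\le1\}$ be an ellipsoid in the span of a lattice of rank $k$, where the norm comes from a rational positive definite form. In polynomial time, with $k+1$ calls to the SVP routine, one can find either:*

*(a) a primitive dual vector along which the ellipsoid has width at most $2\gamma(k)^2k^{5/2}$; or*

*(b) a lattice point $y$ with $\|y-y^0\|\le1/(k+1)$.*

*Proof* Write $\gamma=\gamma(k)$, and use the inner product of the ellipsoid throughout. We can assume that the routine returns primitive vectors. Apply it to the dual lattice, obtaining $w$. The width along $w$ is $2\|w\|$. So either (a) holds, or every non-zero dual vector is longer than $\gamma k^{5/2}$.

In the latter case, build a basis one vector at a time. At each stage, project the lattice orthogonally to the vectors already chosen, call the routine, and lift its answer to a size-reduced lattice vector. The dual of a projected lattice is a sublattice of the original dual. By (L1), each Gram–Schmidt vector therefore has length at most $\gamma k/(\gamma k^{5/2})=k^{-3/2}$. In particular, the basis has polynomial encoding length. Now (L2) gives a lattice point within distance $1/(2k)\le1/(k+1)$ of $y^0$. □

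We combine this with the shallow-cut ellipsoid method [12, Sect. 3.3]. That method maintains an ellipsoid around a convex set in dimension $k$. It only needs a hyperplane separating the set from some point as in (b). It reaches any prescribed volume in polynomial time.

Set $M=\lceil2\gamma(d)^2d^{5/2}\rceil+2$. We run the following procedure for $K=1,2,4,\dots$, until it outputs a cut:

1. Set $L=\mathbb R^d$.
2. Let $\Lambda=L\cap\mathbb Z^d$. If $\Lambda=\{0\}$ or $\det\Lambda>(dDM)^d$, give up. Otherwise, compute a reduced basis, and start the ellipsoid method in $L$ with a ball containing $Q_L$.
3. If the ellipsoid has smaller volume than a ball of radius $\rho$ in $L$, give up. Otherwise, apply Lemma 4.
4. If it returns a dual vector $w$, replace $L$ by $L\cap w^\perp$ and go to step 2.
5. If it returns a lattice point $\pi$, test (9) and then (10). If both hold, output $\pi$. Otherwise, take a violated constraint. Give up if its left-hand side is constant on $L$. If not, use it to update the ellipsoid and go to step 3.

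**Theorem 3** *For $x^*\notin KP(a,b)$, the algorithm outputs a cut of height $O(\gamma(n+1)^2n^{5/2})\,h(x^*)$. It runs in time polynomial in the input length and $\log\gamma(n+1)$, apart from polynomially many SVP calls and tests of (10). Each test takes $O(n\min\{b,Mh(x^*)\})$ arithmetic operations.*

*Proof* In step 5, the integer point $\pi$ violates the constraint by at least 1, while points of $Q_L$ violate it by at most $1/2$. This separates $\pi$ from $Q_L$, so every ellipsoid contains $Q_L$.

Suppose that $K\ge h(x^*)$. By Lemma 3 and induction, a cut of least height stays in $\Lambda$, and the determinant test is always passed. In particular, $Q_L$ always contains a ball of radius $\rho$. So the procedure cannot give up. It must stop, because step 4 occurs at most $d$ times and each run of the ellipsoid method is finite.

The algorithm therefore ends with $K<2h(x^*)$, and outputs a cut of height at most $MK$. Facets of 0-1 polytopes have polynomial encoding length, so $\log h(x^*)$ is polynomial in $n$. Step 2 and (L4) keep all lattice bases of polynomial length. Finally, (10) can be tested by dynamic programming over weights up to $b$, or over profits up to $\beta+1$. □

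With Schnorr's routine [25], this is a pseudo-polynomial algorithm with factor $O(2^{\varepsilon n})$, for any fixed $\varepsilon>0$. We remark that the knapsack structure is used only to test (10).

### 5.2 The equivalence

**Theorem 4** *The following statements are equivalent.*

*(i) For some constant $C$, there is a polynomial-time $k^C$-approximation algorithm for SVP in rank $k$.*

*(ii) For some constant $C$, there is an algorithm that finds a cut of height at most $n^Ch(x^*)$, for any $x^*\notin KP(a,b)$, in time polynomial in the input length and $\min\{b,h(x^*)\}$.*

*(iii) For some constant $C$, there is a polynomial-time algorithm that finds a cut of height at most $n^C$, whenever the constraint has the form (3) and $x^*$ satisfies it but violates a simple LCI.*

*Proof* Theorem 3 shows that (i) implies (ii). In the situation of (iii) we have $h(x^*)<n$, so (ii) implies (iii). It remains to derive (i) from (iii).

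We first shorten the data of the lattice. Compute an LLL-reduced basis, and scale so that its first vector has length one. While the last Gram–Schmidt vector is longer than one, delete the last basis vector, since no shortest vector uses it. Let $k$ now denote the remaining rank.

The LLL conditions put all Gram–Schmidt lengths in $[2^{-k/2},2^{k/2}]$. In the orthonormal Gram–Schmidt frame, the basis matrix is triangular and size-reduced. So both it and its inverse have norm $2^{O(k)}$. Multiply it by a sufficiently large number $2^{O(k)}$ and round the entries. This gives a non-singular integer matrix $B$ with entries of $O(k)$ bits. Apart from the common scaling, every length has changed by a factor of at most two. It therefore suffices to treat the lattice $B\mathbb Z^k$.

A shortest vector $v=Bz$ has $\|v\|_\infty\le2^{O(k)}$. By Cramer's rule, $\|z\|_\infty<Y$ for a known power of two $Y=2^{O(k^2)}$. For each index $i$ and each power of two $R\le2^{O(k)}$, form a 0-1 system by substituting the following into $v=Bz$:

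$$z_j=-Y+\sum_{2^l\le Y}2^ly'_{jl},\qquad v_i=1+\sum_{2^l<R}2^ly_{il},\qquad v_j=-R+\sum_{2^l\le R}2^ly_{jl}\quad(j\ne i).$$

Its size is polynomial in $k$. In a $t$-solution, the constant terms are multiplied by $t$. Such a solution thus yields a lattice vector $v'$ with $\|v'\|_\infty\le tR$ and $v'_i\ge t$. In particular, $v'\ne0$.

Apply Lemma 1 to each system, and then the construction of Subsect. 3.2 with unit fillers. The number $n$ of items is polynomial in $k$, and does not depend on $T$. So we can take $T=\lceil n^C\rceil+1$. Run the algorithm in (iii) up to its time bound, and discard its output unless it is a cut of height at most $n^C$. By Proposition 1(b) and Lemma 1, each surviving cut yields a non-zero lattice vector with $\|v'\|_\infty\le TR$. Return the shortest of these.

To see that this works, let $v$ be a shortest vector, with its sign chosen so that some $v_i$ is positive. Let $R$ be the least power of two exceeding $\|v\|_\infty$. The system for this $i$ and $R$ has a 1-solution. By Proposition 1(a), a simple LCI is violated, so this run succeeds. The vector returned has length at most $2T\sqrt k\,\|v\|$, and $T$ is polynomial in $k$. □

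Since $b<n^2$ in (3), the theorem remains true if the running time in (ii) is only required to be polynomial in the input length and $b$.

The same reduction shows that the dependence on $\delta(x^*)$ in the rounding bound (1) is essentially the best attainable.

**Corollary 2** *Suppose that statement (i) is false, and fix $C>0$ and $0<\eta\le1$. Then no polynomial-time algorithm finds a cut of height at most $n^C/\delta(x^*)^{1-\eta}$ for all inputs of the kind in (iii).*

*Proof* Repeat the reduction with $T=\lceil(n^Cm)^{1/\eta}\rceil$, which is still polynomial in $k$, and keep any cut of height at most $TH$. When a 1-solution exists, Proposition 1(a) gives $\delta(x^*)\ge1/(mTH)$. The supposed algorithm would then return a cut of height at most $n^C(mTH)^{1-\eta}\le TH$, and (i) would follow as before. □

## 6 Concluding remarks

When the capacity is polynomially bounded, cutting off a point from a 0-1 knapsack polytope takes polynomial time. We have shown that doing so with small integers is much harder. Approximating the least height is NP-hard for factors $n^{1-\varepsilon}$, and is not NP-hard for factors slightly above $n$ unless NP = coNP. Reaching any polynomial factor is equivalent to doing the same for shortest lattice vectors.

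These results concern the worst case, and do not conflict with the success of the heuristics in [17]. The hard points lie close to the polytope, as (1) shows they must, although their violation is only inverse-polynomially small. The algorithm of Subsect. 5.1 has not been implemented.

Two questions remain open. The first is the threshold for points that violate a simple LCI. Corollary 1 gives NP-hardness up to height $n^{1+c}$, while Theorem 2 gives short certificates from height $n^2(\log n)^{O(1)}$ onwards. The second is whether lattice reduction, applied in the small space of fractional variables used by Boccia, gives smaller cuts in practice.
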